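\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\I}{\operatorname{I}}
\newcommand{\rank}{\operatorname{rank}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[Lasserre's Relaxation with Solutions at Infinity]{Exactness of Lasserre's Relaxation at Linear Order in the Presence of Solutions at Infinity and Complex Curves}
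\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hua and Qu bounded the order at which Lasserre's moment-sum-of-squares (SOS) hierarchy is exact when $n$ equality constraints in $n$ variables have no common complex zero at infinity. We show that the same order suffices when these equations merely have finitely many affine solutions. The moment relaxation is then exact with no condition at infinity, for every objective of degree less than twice the order. If the minimizers are nonsingular, an exact SOS certificate exists under a condition that follows from the hypothesis of Hua and Qu, and also from a redundant ball constraint. The order is optimal, and without this condition the SOS relaxation can need exponential order. We also treat infinite complex varieties: if the real variety is finite, the complex variety has dimension one and the constraints have degree at most $D$, then order $7(n-1)(D-1)$ suffices.
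\end{abstract}
\maketitle

\section{Introduction}

Lasserre's hierarchy (\cite{Las01}) replaces a polynomial optimization problem by a sequence of semidefinite programs of growing size. When the equality constraints have finitely many real solutions, one of these programs already gives the optimal value. Its size is determined by its order, so one wants to bound that order using only the degrees of the data.

\subsection{Background}
Let $R:=\R[x_1,\ldots,x_n]$ and let $R_t$ be the space of polynomials of degree at most $t$. We study the problem
\begin{equation}\label{eq:pop}
\begin{array}{lll}
f_*:=&\displaystyle\min_{x\in\R^n} & f(x)\\
&\mathrm{s.t.}& g_1(x)=\cdots=g_k(x)=0,\\
&& h_1(x)\ge0,\ldots,h_m(x)\ge0,
\end{array}
\end{equation}
whose feasible region $\cF$ is always supposed nonempty. We write $V_\CC(\cdot)$ for the set of common zeros in $\CC^n$, and $p^\infty$ for the leading form of a polynomial $p$. With $h_0:=1$, put
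\begin{align*}
\I(g)_t&:=\Big\{\sum_{i=1}^k\lambda_ig_i:\ \lambda_i\in R,\ \deg(\lambda_ig_i)\le t\Big\},\\
\cQ_t&:=\I(g)_t+\Big\{\sum_{j=0}^m\sigma_jh_j:\ \sigma_j\text{ a sum of squares},\ \deg(\sigma_jh_j)\le t\Big\}.
\end{align*}
Let $\cQ:=\bigcup_t\cQ_t$, and let $\cL_t$ be the cone of linear forms on $R_t$ that are nonnegative on $\cQ_t$. Let $d_0$ be the least positive integer such that $R_{2d_0}$ contains $f$ and all the $g_i$ and $h_j$. The relaxations of order $d\ge d_0$ are
\[
f_d^{sos}:=\sup\{c: f-c\in\cQ_{2d}\},\qquad
f_d^{mom}:=\inf\{\Lambda(f):\Lambda\in\cL_{2d},\ \Lambda(1)=1\}.
\]
They satisfy $f_d^{sos}\le f_d^{mom}\le f_*$. The strongest form of exactness is the certificate $f-f_*\in\cQ_{2d}$.

\subsection{Related work}
Finite convergence is due to Laurent \cite{Lau07} for finite complex varieties and to Nie \cite{Nie13} for finite real varieties. Parrilo \cite{Par02} constructed exact certificates for zero-dimensional radical ideals. Explicit orders were first found for grids (\cite{Las02,Lau07}).

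The closest result is that of Hua and Qu \cite[Theorem 1]{HQ}. For $k\ge n$ put
\[
\fn:=\sum_{i=1}^n(\deg(g_i)-1),\qquad d_g:=\max_{i>n}\deg(g_i),\qquad d_h:=\max_{j\ge1}\deg(h_j),
\]
where an empty maximum is $0$. They assume that
\begin{equation}\label{eq:HQ}
g_1^\infty,\ldots,g_n^\infty\ \text{ have no common zero in }\CC^n\setminus\{0\},
\end{equation}
and that
\begin{equation}\label{eq:rank}
\rank\big[\nabla g_1(x^*)\ \cdots\ \nabla g_k(x^*)\big]=n\quad\text{at every minimizer }x^*.
\end{equation}
They conclude that $f-f_*\in\cQ_{2d}$, with $m+2$ squares in total, whenever
\begin{equation}\label{eq:order}
d\ge d_0\quad\text{and}\quad 2d\ge\max(\fn+d_g,\ 2\fn+d_h).
\end{equation}
They ask what happens when there are finitely many solutions at infinity. They also leave open the case of KKT ideals, for which \eqref{eq:HQ} usually fails.

Baldi, Krick and Mourrain \cite{BKM} weakened \eqref{eq:rank}, obtained rational certificates, and replaced $\fn$ by the degree of a basis of the quotient ring. Their degree bound requires $g_1,\ldots,g_k$ to be an H-basis of a zero-dimensional ideal, which again excludes solutions at infinity. For arbitrary generators of such an ideal one can invoke effective ideal membership (\cite{DFGS}), but the resulting order is exponential in $n$. The recent bound of Huang \cite{Huang} applies to general feasible regions, and it depends on the coefficients through condition numbers.

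\subsection{Contribution}
We first replace \eqref{eq:HQ} by finiteness alone.

\begin{ass}\label{ass:0}
We have $k\ge n$, and $V_\CC(g_1,\ldots,g_n)$ is finite.
\end{ass}

The solutions at infinity may have any dimension and any multiplicities. Let $\cM_{2d}\subset\cL_{2d}$ be the convex cone generated by the evaluations $[v]:p\mapsto p(v)$ with $v\in\cF$. Let $\cL_{2d}^\infty$ be the set of $\Lambda\in\cL_{2d}$ that vanish on $R_{2d-1}$. On the SOS side we use the condition
\begin{equation}\label{eq:B}
\text{there is }\phi\in\cQ_{2d}\text{ with }\phi^\infty=-\|x\|^{2d}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:0}, let $d$ satisfy \eqref{eq:order}.
\begin{enumerate}
\item[(a)] We have $\cL_{2d}=\cM_{2d}+\cL_{2d}^\infty$. In particular, if $\deg(f)<2d$, then $f_d^{mom}=f_*$, and every optimal $\Lambda$ agrees on $R_{2d-1}$ with a probability measure on the minimizers of \eqref{eq:pop}.
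\item[(b)] If \eqref{eq:B} holds, then $\cL_{2d}=\cM_{2d}$ and $f_d^{sos}=f_d^{mom}=f_*$. If \eqref{eq:rank} holds as well, then $f-f_*\in\cQ_{2d}$.
\item[(c)] Condition \eqref{eq:B} holds if and only if $\cQ\cap R_{2d}=\cQ_{2d}$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:B} follows from \eqref{eq:HQ}. Indeed, by Macaulay's theorem the ideal $\langle g_1^\infty,\ldots,g_n^\infty\rangle$ then contains all forms of degree greater than $\fn$. So $-\|x\|^{2d}=\sum_i\lambda_ig_i^\infty$ with forms $\lambda_i$ of degree $2d-\deg(g_i)$, and we take $\phi=\sum_i\lambda_ig_i$. Thus (b) contains the order bound of \cite{HQ}, although it does not control the number of squares.

Condition \eqref{eq:B} also holds if one of the constraints is $\rho-\|x\|^2\ge0$, with $\phi=\|x\|^{2d-2}(\rho-\|x\|^2)$. As $\cF$ is finite, such a constraint can always be added. This raises the order in \eqref{eq:order} by at most one, whatever the value of $\rho$.

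Our second result allows infinitely many complex solutions.

\begin{ass}\label{ass:1}
We have $k\ge n-1\ge1$, the variety $V_\CC(g_1,\ldots,g_{n-1})$ has dimension one, and $V_\CC(g_1,\ldots,g_k)\cap\R^n$ is finite.
\end{ass}

\begin{theorem}\label{thm:curve}
Under Assumption \ref{ass:1}, let $D\ge2$ bound the degrees of all the $g_i$ and $h_j$, and put
\[
\fc:=\sum_{i=1}^{n-1}(\deg(g_i)-1),\qquad s:=\max(2\fc,D).
\]
Then conclusions (a) and (b) of Theorem \ref{thm:main} hold for every $d\ge\max(d_0,\fc+3s)$. In particular they hold for $d\ge\max(d_0,7(n-1)(D-1))$.
\end{theorem}

The curves may be singular, reducible and nonreduced. Singling out the first equations in the two assumptions loses no generality, see Section \ref{sec:choice}.

Several tools come from earlier work. The Bezoutian duality in Section \ref{sec:split} is due to Scheja and Storch \cite{SS}, and interpolation on isolated solutions in this degree is known from Chardin and Philippon \cite{CP}. Appendix \ref{app:chain} uses the Frobenius roots of Blickle, Musta\c{t}\u{a} and Smith and refines their degree estimate \cite[Proposition 3.2]{BMS}. The resulting chain of ideals is modelled on the chain of multiplier ideals in \cite{ELSV}. Enlarging the kernel of a moment matrix one step at a time is familiar from \cite{LLR} and from Berkholz \cite{Ber}. The eigenvalue count in Section \ref{sec:curve} is in the spirit of \cite{BGP,BSV}.

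\subsection{Organization}
Section \ref{sec:pre} collects notation and standard facts. Section \ref{sec:split} constructs a projection that separates the isolated solutions from the others. Theorems \ref{thm:main} and \ref{thm:curve} are proved in Sections \ref{sec:finite} and \ref{sec:curve}. Section \ref{sec:app} treats gradient and KKT ideals, Section \ref{sec:disc} examines the hypotheses and the sharpness of the order, and Section \ref{sec:concl} concludes. Two longer proofs are placed in the appendices.

\section{Notations and preliminaries}\label{sec:pre}

Let $\bS:=\R[x_0,\ldots,x_n]$ and let $\bS_t$ be the space of forms of degree $t$. We identify $R_t$ with $\bS_t$ by $p\mapsto x_0^tp(x/x_0)$. Real spaces, ideals and linear maps are extended to complex coefficients without change of notation, and $\bar P$ is the complex conjugate of $P$.

A \emph{square system} consists of $p_1,\ldots,p_n\in R$ and integers $d_i\ge\max(1,\deg(p_i))$. We put $G_i:=x_0^{d_i}p_i(x/x_0)$, and we require the forms $G_i$ with $d_i=1$ to be linearly independent. To a square system we attach
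\[
\nu:=\sum_{i=1}^n(d_i-1),\qquad \bI:=\langle G_1,\ldots,G_n\rangle,\qquad I_t:=\sum_{i=1}^np_iR_{t-d_i}.
\]
Thus $I_t$ corresponds to $\bI\cap\bS_t$. Let $X\subset\mathbb P^n(\CC)$ be the zero set of $\bI$, and let $X^+$ be the union of its components of positive dimension. A linear form on $R_{2d}=\bS_{2d}$ is \emph{admissible} if it is nonnegative on squares and vanishes on $I_{2d}$.

Under Assumption \ref{ass:0}, the polynomials $g_1,\ldots,g_n$ with their degrees form a square system, because fewer than $n$ equations cannot define a nonempty finite set. For the same reason, under Assumption \ref{ass:1}, we get a square system from $g_1,\ldots,g_{n-1}$ and any $p_n\in R_s$, with $d_n=s$.

If $\Lambda$ is nonnegative on squares, the Cauchy--Schwarz inequality gives, for a complex form $P$ of degree $d$,
\begin{equation}\label{eq:CS}
\Lambda(P\bar P)=0\ \Longrightarrow\ \Lambda(P\,\bS_d)=0.
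\end{equation}

We rely on two classical theorems.

\begin{theorem}[{Wiebe \cite{Wie}, see also \cite[\S2.3]{BH}}]\label{thm:wiebe}
Let $v\in\CC^n$ be an isolated common zero of $p_1,\ldots,p_n$, and write $p_i=\sum_ja_{ij}(x_j-v_j)$ with complex polynomials $a_{ij}$. Then $\det(a_{ij})$ is nonzero in the localization of $\CC[x]/\langle p_1,\ldots,p_n\rangle$ at $v$.
\end{theorem}

\begin{theorem}[{Lefschetz principle, see \cite[\S2.2]{Mar}}]\label{thm:lef}
A first-order sentence in the language of rings that holds in all algebraically closed fields of positive characteristic holds in $\CC$.
\end{theorem}

The next two lemmas are also standard.

\begin{lemma}\label{l:artin}
Let $A$ be a finite-dimensional commutative $\R$-algebra. A linear form $\mu$ on $A$ that is nonnegative on squares is a nonnegative combination of homomorphisms $A\to\R$. If all residue fields of $A$ are $\CC$, then $-1$ is a square in $A$.
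\end{lemma}
\begin{proof}
We may assume that $A$ is local. By the binomial series, an element whose residue is a nonzero square is a square. If the residue field is $\CC$, then $-1$ is a square, so $\mu$ vanishes on squares, and these span $A$. If it is $\R$, then $\epsilon\pm a$ is a square for every $\epsilon>0$ and every $a$ in the maximal ideal. Hence $\mu(a)=0$.
\end{proof}

\begin{lemma}\label{l:kernel}
Let $\Lambda$ be a linear form on $R_{2d}$ that is nonnegative on squares. If $q\in R_{d-1}$ and $\Lambda(q^2)=0$, then $\Lambda$ vanishes on all multiples of $q$ in $R_{2d-1}$.
\end{lemma}
\begin{proof}
If $\deg(q)\le d-2$, then $\Lambda((x_jq)^2)=\Lambda(q\cdot x_j^2q)=0$ by \eqref{eq:CS}. By induction, $\Lambda((x^\alpha q)^2)=0$ whenever $\deg(x^\alpha q)\le d-1$. Now apply \eqref{eq:CS} again.
\end{proof}

\section{Splitting off the isolated solutions}\label{sec:split}

In this section we fix a square system, a set $Z$ of isolated points of $X$ that is stable under conjugation, and a nonzero real linear form $\ell$ with no zero on $Z$. Let $A$ be the product of the localizations of $\bS/(\bI+\langle\ell-1\rangle)$ at the maximal ideals given by $Z$. It is finite-dimensional, and the natural map $\pi:\bS\to A$ is onto.

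\begin{prop}\label{p:bez}
There is a linear map $\beta:A\to\bS_\nu$ such that $\pi(\beta(a))=a$ and
\begin{equation}\label{eq:beta}
P\beta(a)\equiv\ell^{\,t}\beta(\pi(P)a)\pmod{\bI}\qquad\text{for all }a\in A,\ t\geq 0,\ P\in\bS_t.
\end{equation}
Every $\beta(a)$ vanishes on $X\setminus Z$.
\end{prop}
\begin{proof}
After a real change of coordinates we may assume $\ell=x_0$ and $p_i=G_i(1,x)$. Write
\[
p_i(x)-p_i(y)=\sum_{j=1}^na_{ij}(x,y)(x_j-y_j),\qquad\deg(a_{ij})\le d_i-1.
\]
The Bezoutian $\Delta:=\det(a_{ij})$ has degree at most $\nu$. By Cramer's rule,
\begin{equation}\label{eq:cramer}
(x_j-y_j)\Delta=\sum_{i=1}^nc_{ji}(x,y)(p_i(x)-p_i(y)),\qquad\deg(c_{ji})\le\nu+1-d_i.
\end{equation}
The dual space $A^*$ is an $A$-module by $(a\varphi)(a')=\varphi(aa')$. For $\varphi\in A^*$, let $b_\varphi\in R_\nu=\bS_\nu$ be obtained by applying $\varphi\circ\pi$ to $\Delta$ in the variables $y$. Doing the same in \eqref{eq:cramer} gives $x_jb_\varphi-b_{\pi(x_j)\varphi}\in I_{\nu+1}$. Homogenizing and iterating, we get
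\[
Pb_\varphi\equiv x_0^t\,b_{\pi(P)\varphi}\pmod{\bI}\qquad(P\in\bS_t).
\]
In particular the map $A^*\to A$, $\varphi\mapsto\pi(b_\varphi)$, is $A$-linear.

Suppose that its kernel is nonzero. The complexified kernel then contains a common eigenvector of the $\pi(x_j)$. Such an eigenvector is a multiple of the evaluation at a point $v\in Z$. Hence $\pi(\Delta(x,v))=0$, contrary to Theorem \ref{thm:wiebe}. So the map is bijective. Setting $\beta(\pi(b_\varphi)):=b_\varphi$ gives \eqref{eq:beta}.

Finally let $u\in X\setminus Z$. For each point of $Z$, choose a complex linear form that vanishes there but not at $u$. A high power $P$ of their product has $\pi(P)=0$ and $P(u)\ne0$. By \eqref{eq:beta} we have $P\beta(a)\in\bI$, so $\beta(a)$ vanishes at $u$.
\end{proof}

For $P\in\bS_t$ with $t\ge\nu$, put $\Theta(P):=\ell^{\,t-\nu}\beta(\pi(P))$. For $v\in Z$, put $B_v:=\beta(e_v)$, where $e_v\in A\otimes\CC$ is the idempotent of $v$. The complex form $B_v$ has degree $\nu$, and it vanishes on $X\setminus\{v\}$ but not at $v$.

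\begin{corollary}\label{c:split}
Let $d\ge\nu$ and let $\Lambda$ be admissible on $\bS_{2d}$. Then $\Lambda\circ\Theta$ is a nonnegative combination of evaluations at real points of $Z$. The form $\Lambda-\Lambda\circ\Theta$ is admissible and vanishes on $B_v\bS_{2d-\nu}$ for all $v\in Z$.
\end{corollary}
\begin{proof}
By \eqref{eq:beta}, $P\Theta(P')\equiv\Theta(PP')$ modulo $\bI$. Since $\pi\circ\Theta=\pi$, we obtain for $P\in\bS_d$
\[
\Theta(P^2)\equiv\Theta(P)^2,\qquad P^2-\Theta(P^2)\equiv(P-\Theta(P))^2.
\]
So both $\Lambda\circ\Theta$ and $\Lambda-\Lambda\circ\Theta$ are admissible. The former factors through $\pi$, and $\pi(\bS_d)=A$, so Lemma \ref{l:artin} applies to it. The last claim holds because $\Theta(B_v)=B_v$, and hence $PB_v\equiv\Theta(PB_v)$.
\end{proof}

For the rest of the section let $Z\subset\CC^n$ and $\ell=x_0$. The affine version of $\Theta$ is $\theta:=\beta\circ\pi:R\to R_\nu$. We also put $\Pi(q):=q-\theta(q)$. For $h,q\in R$, relation \eqref{eq:beta} gives
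\begin{equation}\label{eq:aff}
\begin{aligned}
h\,\theta(q)-\theta(hq)&\in I_{\deg(h)+\nu},\\
h\,\theta(q)^2-\theta(hq^2)&\in I_{\deg(h)+2\nu},\\
h\,\Pi(q)^2-\Pi(hq^2)&\in I_{\deg(h)+\nu+\max(\nu,\deg(q))}.
\end{aligned}
\end{equation}
The second line is the first with $h\theta(q)$ in place of $h$. The third follows by expanding the square.

We call the square system and the set $Z$ \emph{adapted to order $d$} if $I_{2d}\subset\I(g)_{2d}$, $2d\ge2\nu+d_h$, and $2d\ge\nu+\deg(g_i)$ whenever $\pi(g_i)\ne0$.

\begin{lemma}\label{l:adapt}
Suppose that the square system and $Z$ are adapted to order $d$.
\begin{enumerate}
\item[(a)] We have $\theta(\cQ)\subset\cQ_{2d}$ and $\Pi(\cQ_{2d})\subset\cQ_{2d}$.
\item[(b)] Suppose also that $\cQ_{2d}$ contains every element of $R_{2d}$ that is positive on $\cF$. If $q\in R_{2d}$ is nonnegative on $\cF$, positive on $\cF\setminus Z$, and $\pi(q)\in\pi(\cQ)$, then $q\in\cQ_{2d}$.
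\end{enumerate}
\end{lemma}
\begin{proof}
For every $\lambda\in R$ we have $\theta(\lambda g_i)\in\I(g)_{2d}$. Indeed this polynomial is zero if $\pi(g_i)=0$, and otherwise the first line of \eqref{eq:aff} applies. It follows that $\Pi$ preserves $\I(g)_{2d}$. The other two lines of \eqref{eq:aff} handle the terms $h_jq^2$. This proves (a).

For (b), note that $\theta(1)$ equals $1$ on $Z$ and $0$ on $\cF\setminus Z$. So $q+\theta(1)$ is positive on $\cF$ and lies in $\cQ_{2d}$. By (a), $\Pi(q)=\Pi(q+\theta(1))\in\cQ_{2d}$. Also $\theta(q)\in\theta(\cQ)\subset\cQ_{2d}$. Adding the two gives the claim.
\end{proof}

\section{Effective degree bound over a finite complex variety}\label{sec:finite}

We now study the remainder $\Lambda\circ\Pi$ and prove Theorem \ref{thm:main}. A form that vanishes on $X$ may enter $\bI$ only after being raised to an exponentially large power. We avoid powers by passing from $\bI$ to the unit ideal through a long chain of ideals, all generated over $\bI$ in low degree. The chain is given by the following lemma, proved in Appendix \ref{app:chain}.

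\begin{lemma}\label{l:chain}
For every square system there are integers $0\le M\le N$ and complex forms $w_1,\ldots,w_N$ such that the ideals $J_i:=\bI+\langle w_1,\ldots,w_i\rangle$ satisfy:
\begin{enumerate}
\item $1\in J_N$, and $\sqrt{\bI}\,w_i\subset J_{i-1}$ for $1\le i\le N$;
\item for $i\le M$, $\deg(w_i)\le\nu$ and $w_i$ vanishes on $X^+$;
\item for $i>M$, $\deg(w_i)\le\nu-1$.
\end{enumerate}
\end{lemma}

The next theorem places no restriction on the dimension.

\begin{theorem}\label{thm:vanish}
Given a square system, write $V_\CC(p_1,\ldots,p_n)=Y\cup Z$, where $Z$ is the set of isolated points and $Y$ is the rest. Let $\Pi$ be attached to $Z$. Let $u\in R\setminus\{0\}$ vanish on $Y$, let $d\ge\nu+\deg(u)$, and let $\Lambda$ be admissible on $R_{2d}$. Then $\Lambda\circ\Pi$ vanishes on all multiples of $u$ in $R_{2d-1}$.
\end{theorem}
\begin{proof}
By Corollary \ref{c:split}, $\Lambda_1:=\Lambda\circ\Pi$ is admissible and vanishes on $B_v\bS_{2d-\nu}$ for $v\in Z$. Apply the corollary again, to $\Lambda_1$ and the set $Z_\infty$ of isolated points of $X$ at infinity, with a suitable $\ell$. This gives $\Lambda_1=\mu_\infty+\Lambda_2$, where $\mu_\infty$ is a combination of evaluations at real points of $Z_\infty$ and $\Lambda_2$ is admissible. The form $\mu_\infty$ vanishes on multiples of $x_0$, and on multiples of $B_v$ for $v\in Z$. Hence
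\begin{equation}\label{eq:Bv}
\Lambda_2(B_v\bS_{2d-\nu})=0\quad\text{for every isolated point }v\text{ of }X.
\end{equation}
The form $U:=x_0^{\deg(u)+1}u(x/x_0)$ is divisible by $x_0$ and vanishes on $X^+$. It suffices to show that $\Lambda_2$ vanishes on its multiples of degree $2d$.

Take the chain of Lemma \ref{l:chain}. Put $U_i:=1$ for $0\le i\le M$ and $U_i:=U$ for $i>M$. For every $i\ge1$, the form $U_iw_i$ has degree at most $d$ and vanishes on $X^+$. We prove by induction that
\begin{equation}\label{eq:ind}
\Lambda_2(U_iJ_i\cap\bS_{2d})=0.
\end{equation}
For $i=0$ this is admissibility. Let $i\ge1$. Since $U_{i-1}$ divides $U_i$, we know that $\Lambda_2$ vanishes on $U_iJ_{i-1}\cap\bS_{2d}$.

Let $P$ be a form of degree $d$ that is divisible by $U_iw_i$. The set $X^+$ is stable under conjugation, so $\bar P$ vanishes on it. Correcting the values at the isolated points, we can write
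\[
\bar P=\sum_vC_vB_v+P',\qquad C_v\in\bS_{d-\nu},
\]
where $P'$ vanishes on all of $X$. By the Nullstellensatz $P'\in\sqrt{\bI}$, so $PP'\in U_iJ_{i-1}$. Together with \eqref{eq:Bv} this gives $\Lambda_2(P\bar P)=0$. By \eqref{eq:CS}, $\Lambda_2(P\,\bS_d)=0$. As $P$ varies, the spaces $P\,\bS_d$ span the multiples of $U_iw_i$ of degree $2d$. This proves \eqref{eq:ind}. The case $i=N$ completes the proof.
\end{proof}

\begin{lemma}\label{l:ball}
Suppose that $\cF$ is finite, $\cL_{2d}=\cM_{2d}+\cL^\infty_{2d}$, and \eqref{eq:B} holds. Then $\cL_{2d}=\cM_{2d}$, and $\cQ_{2d}$ contains every element of $R_{2d}$ that is positive on $\cF$. In particular $f_d^{sos}=f_d^{mom}=f_*$.
\end{lemma}
\begin{proof}
For $\Lambda\in\cL_{2d}^\infty$ we have $\Lambda(\|x\|^{2d})=-\Lambda(\phi)\le0$. Hence $\Lambda(x^{2\alpha})=0$ for all $|\alpha|\le d$, and $\Lambda=0$ by \eqref{eq:CS}. So $\cL_{2d}=\cM_{2d}$. By biduality, the closure of $\cQ_{2d}$ consists of the elements of $R_{2d}$ that are nonnegative on $\cF$. Those that are positive on $\cF$ are interior points of this closure. In finite dimension, a convex set contains the interior of its closure.
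\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use the square system $g_1,\ldots,g_n$, so that $\nu=\fn$. By \eqref{eq:order} it is adapted to order $d$ for every choice of $Z$. Unless stated otherwise, $Z=V_\CC(g_1,\ldots,g_n)$.

(a) Let $\Lambda\in\cL_{2d}$ and write $\Lambda=\Lambda\circ\theta+\Lambda\circ\Pi$. By Corollary \ref{c:split}, $\Lambda\circ\theta=\sum_{v\in Z\cap\R^n}c_v[v]$ with $c_v\ge0$. This holds on all of $R$, because both sides factor through $\pi$. By Lemma \ref{l:adapt}(a), $\Lambda\circ\theta$ is nonnegative on $\cQ$. Testing it on $h_jq^2$ and $\pm g_iq$, with $q$ an interpolation polynomial, shows that $c_v=0$ unless $v\in\cF$. So $\Lambda\circ\theta\in\cM_{2d}$.

By Lemma \ref{l:adapt}(a) we also have $\Lambda\circ\Pi\in\cL_{2d}$. This form vanishes on $R_{2d-1}$ by Theorem \ref{thm:vanish} with $Y=\emptyset$ and $u=1$. Thus $\cL_{2d}\subset\cM_{2d}+\cL_{2d}^\infty$. The reverse inclusion and the remaining claims are immediate.

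(b) The first claim is Lemma \ref{l:ball}. Assume \eqref{eq:rank}, and now let $Z$ be the set of minimizers. By Nakayama's lemma, $g_1,\ldots,g_k$ generate the maximal ideal of each local factor of $A$. Hence $\pi(f-f_*)\in\pi(\langle g_1,\ldots,g_k\rangle)\subset\pi(\cQ)$, and Lemma \ref{l:adapt}(b) gives $f-f_*\in\cQ_{2d}$.

(c) If \eqref{eq:B} holds, then by Lemma \ref{l:ball} we can apply Lemma \ref{l:adapt}(b) to every $q\in\cQ\cap R_{2d}$. Conversely, $\phi:=-\Pi(\|x\|^{2d})$ lies in $\langle g_1,\ldots,g_n\rangle\cap R_{2d}\subset\cQ\cap R_{2d}$. Its leading form is $-\|x\|^{2d}$ because $\fn<2d$.
\end{proof}

\section{Effective degree bound over a finite real variety}\label{sec:curve}

In this section we prove Theorem \ref{thm:curve}. We compare two estimates for the rank of a moment matrix carried by a curve. The upper estimate is proved in Appendix \ref{app:inertia}.

\begin{lemma}\label{l:upper}
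Let $Y\subset\CC^n$ be a possibly reducible curve of degree $e$ that is stable under conjugation and has finitely many real points. Let $\Lambda$ be a linear form on $R_{2s}$ that is zero on the polynomials vanishing on $Y$. Then the quadratic form $q\mapsto\Lambda(q^2)$ on $R_s$ has at most $e(s+1)/2$ positive eigenvalues.
\end{lemma}

\begin{lemma}\label{l:lower}
Under Assumption \ref{ass:1}, let $Y$ be a nonempty union of components of $V_\CC(g_1,\ldots,g_{n-1})$ that is stable under conjugation, and let $e$ be its degree. Then the restrictions to $Y$ of the elements of $R_s$ form a space of dimension at least $e(s-\fc+1)$.
\end{lemma}
\begin{proof}
We may use complex coefficients. Take a general real linear form $t$ and general real numbers $a_0,\ldots,a_{s-\fc}$. Each set $Z_i:=Y\cap\{t=a_i\}$ consists of $e$ isolated zeros of the square system $g_1,\ldots,g_{n-1},t-a_i$, which has $\nu=\fc$. By Proposition \ref{p:bez}, polynomials of degree at most $\fc$ take arbitrary values on $Z_i$. Their products with $\prod_{j<i}(t-a_j)$ have degree at most $s$, vanish on $Z_0,\ldots,Z_{i-1}$, and still take arbitrary values on $Z_i$. So polynomials of degree at most $s$ take arbitrary values on $\bigcup_iZ_i$.
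\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curve}]
The cone $\cL_{2d}$ is closed and contains no line, so it is generated by its extreme rays. Let $\Lambda$ span an extreme ray that is not generated by any $[v]$ with $v\in\cF$. To prove (a), we show that $\Lambda\in\cL_{2d}^\infty$.

\emph{Step 1: a square system attached to $\Lambda$.} Let $K:=\{q\in R_s:\Lambda(q^2)=0\}$. This is a vector space containing $g_1,\ldots,g_k$. All components of $V_\CC(g_1,\ldots,g_{n-1})$ are curves. Let $Y$ be the union of those on which every element of $K$ vanishes. Then $Y$ is stable under conjugation. It lies in $V_\CC(g_1,\ldots,g_k)$, so it has finitely many real points.

Choose $p_n\in K$ that does not vanish identically on any of the other components. We use the square system $g_1,\ldots,g_{n-1},p_n$ with $d_n=s$. Its affine zero set is $Y\cup Z$, where $Z$ is the set of isolated zeros, and
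\[
\nu=\fc+s-1,\qquad d\ge\nu+2s+1.
\]
By Lemma \ref{l:kernel}, $\Lambda$ vanishes on $I_{2d-1}$. In particular its restriction to $R_{2d-2}$ is admissible.

\emph{Step 2: $\Lambda$ has no mass on $Z$.} By Corollary \ref{c:split}, $\mu:=\Lambda\circ\theta$ is a nonnegative combination of evaluations at real points of $Z$. If $\deg(h)\le s$, the first two differences in \eqref{eq:aff} lie in $I_{2d-1}$. So does the third if moreover $\deg(q)\le d$. The first two lines give
\[
\mu(g_iq)=\Lambda(g_i\theta(q))=0,\qquad\mu(h_jq^2)=\Lambda(h_j\theta(q)^2)\ge0\qquad(q\in R).
\]
Hence $\mu\in\cM_{2d}$, and $\Lambda-\mu$ vanishes on $\I(g)_{2d}$. The third line gives
\[
(\Lambda-\mu)(h_jq^2)=\Lambda(h_j\Pi(q)^2)\ge0\qquad\text{whenever }\deg(h_jq^2)\le2d.
\]
Thus $\Lambda-\mu\in\cL_{2d}$. By the choice of the extreme ray, $\mu=0$. This means that $\Lambda=\Lambda\circ\Pi$.

\emph{Step 3: $Y$ is empty.} Apply Theorem \ref{thm:vanish} at order $d-1\ge\nu+2s$. It shows that
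\begin{equation}\label{eq:onY}
\Lambda(u)=0\quad\text{for every }u\in R_{2s}\text{ vanishing on }Y.
\end{equation}
Suppose that $Y$ has degree $e>0$. The form $q\mapsto\Lambda(q^2)$ on $R_s$ is positive semidefinite with kernel $K$, and the elements of $K$ vanish on $Y$. Lemmas \ref{l:lower} and \ref{l:upper} therefore give
\[
e(s-\fc+1)\le\dim(R_s/K)\le e(s+1)/2.
\]
This contradicts $s\ge2\fc$. So $Y=\emptyset$, and \eqref{eq:onY} gives $\Lambda(1)=0$. By Lemma \ref{l:kernel} with $q=1$, we get $\Lambda\in\cL_{2d}^\infty$. This proves (a).

\emph{Step 4: the certificate.} The first claim of (b) is Lemma \ref{l:ball}. Assume \eqref{eq:rank}, so that $k\ge n$ and the minimizers are isolated in $V_\CC(g_1,\ldots,g_k)$. Now let $p_n$ be a general real linear combination of $g_n,\ldots,g_k$, with $d_n=s$. It does not vanish identically on any component of $V_\CC(g_1,\ldots,g_{n-1})$ through a minimizer. So the set $Z$ of minimizers consists of isolated zeros of $g_1,\ldots,g_{n-1},p_n$. This square system and $Z$ are adapted to order $d$. We conclude by Nakayama's lemma and Lemma \ref{l:adapt}(b), as in the proof of Theorem \ref{thm:main}(b).

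Finally, $\fc\le(n-1)(D-1)$ and $s\le2(n-1)(D-1)$, so $\fc+3s\le7(n-1)(D-1)$.
\end{proof}

\section{Application to gradient and KKT ideals}\label{sec:app}

The gradient relaxation of \cite{NDS} minimizes a polynomial $F$ subject to $\nabla F=0$. We denote its values by $F_d^{sos}$ and $F_d^{mom}$. In \cite{HQ} its order is bounded when the partial derivatives of $F^\infty$ have nonzero resultant.

\begin{corollary}\label{c:grad}
Let $F\in R$ have degree $D\ge2$, attain its minimum $F_*$, and have finitely many complex critical points. Let $d\ge\max(D/2,n(D-2))$.
\begin{enumerate}
\item[(a)] If $2d>D$, then $F_d^{mom}=F_*$.
\item[(b)] If $F^\infty-\epsilon\|x\|^D$ is a sum of squares for some $\epsilon>0$, then $F_d^{sos}=F_*$. If in addition the Hessian is positive definite at every minimizer, then $F-F_*\in\cQ_{2d}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $D$ is even and $\fn\le n(D-2)$, so Theorem \ref{thm:main} applies. In case (b), Euler's identity shows that \eqref{eq:B} holds with
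\[
\phi=\frac{\|x\|^{2d-D}}{\epsilon}\Big(F^\infty-\epsilon\|x\|^D-\frac1D\sum_ix_i\frac{\partial F}{\partial x_i}\Big).\qedhere
\]
\end{proof}

For instance, (b) covers $F^\infty=\|x\|^4$, where the resultant vanishes for all $n\ge2$.

Next consider a problem \eqref{eq:pop} with an arbitrary feasible region. Its KKT reformulation (\cite{DNP}) has variables $(x,\lambda)\in\R^{n+k+m}$ and the additional constraints
\[
\nabla f=\sum_{i=1}^k\lambda_i\nabla g_i+\sum_{j=1}^m\lambda_{k+j}\nabla h_j,\qquad\lambda_{k+j}h_j=0,\quad\lambda_{k+j}\ge0\quad(1\le j\le m).
\]

\begin{corollary}\label{c:kkt}
Let $f$ and all the $g_i$ and $h_j$ have degree at most $D\ge1$. Suppose that $f_*$ is attained at a KKT point and that the KKT equations have finitely many complex solutions. Then the moment relaxation of the KKT reformulation has value $f_*$ at every order $d\ge(n+k+m+1)D$. After a redundant ball constraint in $(x,\lambda)$ is added, the same holds for the SOS relaxation.
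\end{corollary}
\begin{proof}
There are $n+k$ equations of degree at most $D$ and $m$ of degree at most $D+1$. So $\fn\le(n+k+m)D$ and $d_h\le\max(D,2)$, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Discussions on the assumptions}\label{sec:disc}

\subsection{Examples}
Without \eqref{eq:B}, a single solution at infinity can force the SOS relaxation to have exponential order. The following example adapts the classical telescoping systems for the Nullstellensatz, and the argument follows \cite{GV}.

\begin{example}\label{ex:gap}
Let $n,D\ge2$, $k=n$, $m=0$, $f=x_1$ and
\[
g_1=x_2x_1^{D-1}-1,\quad g_i=x_{i+1}x_1^{D-1}-x_i^D\ \ (1<i<n),\quad g_n=x_n^{D-1}(x_n-x_1).
\]
The only solution at infinity is the direction $(1,0,\ldots,0)$. The first $n-1$ equations define the smooth curve $x_1=1/t$, $x_i=t^{D^{i-1}-1}$ for $i\ge2$, where $t\ne0$. With $E:=D^{n-1}$, on this curve
\[
g_n=t^{(D-1)E-D}(t^E-1).
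\]
So there are $E$ complex solutions, all nonsingular. By Theorem \ref{thm:main}, $f_d^{mom}=f_*$ for $d\ge n(D-1)$.

Suppose that $f-c=\sigma_0+\sum_i\lambda_ig_i$ is a representation in $\cQ_{2d}$ with $2d\le(D-1)E$. Let $t\to0^-$ on the curve. Then $\lambda_ng_n=O(|t|^{(D-1)E-2d})$ stays bounded and $\sigma_0\ge0$, while $f\to-\infty$. This is impossible. Hence $f_d^{sos}=-\infty$ whenever $2d\le(D-1)D^{n-1}$. After a redundant ball constraint is added, an exact certificate exists at order $n(D-1)+1$.
\end{example}

The order \eqref{eq:order} cannot be lowered when $k=n$, for any degrees with $\fn\ge1$. For the Boolean cube this is known, see \cite{KLM,BKM}. The general case is similar.

\begin{example}\label{ex:sharp}
Let $g_i=\prod_{j=0}^{d_i-1}(x_i-j)$ and let $\Gamma$ be the resulting grid. The mixed finite difference of order $(d_1-1,\ldots,d_n-1)$ annihilates $R_{\fn-1}$. So there is $C>0$ with
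\begin{equation}\label{eq:CB}
q(0)^2\le C\sum_{v\in\Gamma\setminus\{0\}}q(v)^2\qquad(q\in R_{\fn-1}).
\end{equation}
For $m=0$, take $f=\prod_i\prod_{j=1}^{d_i-1}(j-x_i)$, so that $f_*=0$. For small $\epsilon>0$ and $d_0\le d<\fn$, the form $\sum_{v\ne0}[v]-\epsilon[0]$ lies in $\cL_{2d}$ and is negative on $f$. Hence $f_d^{mom}<f_*$.

For $m=1$ and $d_h\ge1$, take $f=x_1+\cdots+x_n$ and $h_1=f^{d_h}-\epsilon$, so that $f_*=1$. Fix a probability measure $\Lambda$ with support $\Gamma$ and $\Lambda(f)<1$. If $\epsilon>0$ is small, \eqref{eq:CB} shows that $\Lambda\in\cL_{2d}$ whenever $2d<2\fn+d_h$. Again $f_d^{mom}<f_*$.
\end{example}

\subsection{Choice of the first equations}\label{sec:choice}
Suppose only that $V_\CC(g_1,\ldots,g_k)$ has dimension at most $\delta\in\{0,1\}$. Sort the $g_i$ by decreasing degree. For $i=1,\ldots,n-\delta$ in turn, add to $g_i$ a general real linear combination of $g_{i+1},\ldots,g_k$. This changes neither the degrees nor the spaces $\I(g)_t$, so the relaxations are unchanged.

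At step $i$, a component of $V_\CC(g_1,\ldots,g_{i-1})$ of dimension greater than $\delta$ is not contained in $V_\CC(g_i,\ldots,g_k)$. So the new $g_i$ does not vanish identically on it. In the end $V_\CC(g_1,\ldots,g_{n-\delta})$ has dimension $\delta$. Thus Theorem \ref{thm:main} covers every finite complex variety, with $\fn$ computed from the $n$ largest degrees. Likewise Theorem \ref{thm:curve} covers every complex variety of dimension one with finitely many real points.

\section{Conclusion and perspectives}\label{sec:concl}

Over a finite complex variety, solutions at infinity affect only the moments of top degree once the order reaches \eqref{eq:order}. Theorem \ref{thm:main} and Example \ref{ex:gap} answer the question of \cite{HQ} on finitely many solutions at infinity. The order stays linear for the moment relaxation, and for the SOS relaxation under \eqref{eq:B}. It can be exponential for the SOS relaxation otherwise.

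We do not claim that the constant $7$ in Theorem \ref{thm:curve} is optimal. Theorem \ref{thm:vanish} holds in every dimension, but the proof of Lemma \ref{l:upper} is specific to curves. We do not know whether a linear order suffices for finite real varieties of higher complex dimension.

\appendix

\section{Proof of Lemma \ref{l:chain}}\label{app:chain}

\subsection{Reduction to positive characteristic}
The forms $G_i$ with $d_i=1$ are independent, so the quotient of $\bS$ by them is a polynomial ring. Passing to it removes equally many equations and variables, and it changes neither $X$ nor $\nu$. A chain in the quotient lifts to $\bS$. If no equation remains, then $\bI$ is the radical ideal of a point, and we take $M=N=1$ and $w_1=1$. So we assume that $n\ge1$ and all $d_i\ge2$.

Let $X^{\rm sing}$ be the set of points of $X$ at which the Jacobian matrix of $G_1,\ldots,G_n$ has rank less than $n$. It contains $X^+$. We prove the lemma with $X^{\rm sing}$ in place of $X^+$, for arbitrary forms $G_i$ of degrees $d_i$ over an algebraically closed field.

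After deleting each $w_i$ that lies in $J_{i-1}$, the $w_i$ are linearly independent. Then $N$ is bounded in terms of $n$ and $\nu$. Fix $n$, the $d_i$ and an integer $b$. In property (1), replace $\sqrt{\bI}$ by the set of forms of degree at most $b$ that vanish on $X$. The statement then becomes a first-order sentence, because membership of a form in a homogeneous ideal is a linear system of bounded size. For given complex forms $G_i$, we recover (1) by taking $b$ at least the degrees of generators of $\sqrt{\bI}$. By Theorem \ref{thm:lef}, we may therefore work in $S:=\Bbbk[x_0,\ldots,x_n]$, where $\Bbbk$ is algebraically closed of positive characteristic.

\subsection{Generators of the powers of $\bI$}
List $x_0,\ldots,x_n,G_1,\ldots,G_n$ as $y_1,\ldots,y_{2n+1}$, and weight them by their degrees. Write $y^\gamma=x^\alpha G^\kappa$ for $\gamma=(\alpha,\kappa)$. Any $n+2$ of the $y_j$ are algebraically dependent, so they satisfy a nonzero weighted homogeneous relation. Fix one relation for each such subset, and let $C$ exceed all the exponents that occur in these relations. Call $\gamma$ \emph{reduced} if at most $n+1$ of its entries are at least $C$.

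We claim that $\bI^r$ is spanned over $\Bbbk$ by the $y^\gamma$ with $\gamma$ reduced and $|\kappa|\ge r$. Write $\gamma'\prec\gamma$ if $|\kappa'|>|\kappa|$, or if $|\kappa'|=|\kappa|$ and $\gamma'$ is lexicographically smaller. This total order is compatible with addition. If $\gamma$ is not reduced, it dominates entrywise the $\prec$-largest exponent of one of the relations. Then $y^\gamma$ is a linear combination of terms $y^{\gamma'}$ of the same weight with $\gamma'\prec\gamma$, and in particular $|\kappa'|\ge|\kappa|$. There are finitely many exponents of each weight, so the claim follows by induction.

\subsection{The chain}
Choose a power $q$ of the characteristic such that $q>2nC$ and $P^q\in\bI$ for all $P\in\sqrt{\bI}$. Every $P\in S$ has a unique expansion $P=\sum_\alpha P_\alpha^qx^\alpha$ with $\alpha\in\{0,\ldots,q-1\}^{n+1}$. Put $\Phi(P):=P_{(q-1,\ldots,q-1)}$. The map $\Phi:S\to S$ is additive and onto, and
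\[
\Phi(P_1^qP_2)=P_1\Phi(P_2).
\]
In particular it maps ideals to ideals. If $P$ is a form and $\Phi(P)\ne0$, then $\Phi(P)$ is a form with
\begin{equation}\label{eq:degPhi}
q\deg(\Phi(P))=\deg(P)-(n+1)(q-1).
\end{equation}
Put $T_r:=\bI+\Phi(\bI^r)$. Then $T_0=S$. Also $T_{nq}=\bI$, because $|\kappa|\ge nq$ forces some $\kappa_i\ge q$. For $P\in\sqrt{\bI}$ we have $P\Phi(\bI^r)=\Phi(P^q\bI^r)\subset\Phi(\bI^{r+1})$. Hence
\begin{equation}\label{eq:step}
\sqrt{\bI}\,T_r\subset T_{r+1}.
\end{equation}

By the claim above, $T_r$ is generated over $T_{r+1}$ by the forms $\Phi(y^\gamma)$ with $\gamma$ reduced and $|\kappa|=r$. We may require all entries of $\gamma$ to be less than $q$. Indeed, if $\kappa_i\ge q$ the form lies in $\bI$. If $\alpha_j\ge q$, we subtract $q$ from $\alpha_j$ and take a factor $x_j$ out of $\Phi$, and the exponent stays reduced.

List the nonzero generators so obtained for $r=nq-1,nq-2,\ldots,0$, in this order, as $w_1,\ldots,w_N$. Let $w_1,\ldots,w_M$ be those with $r\ge(n-\frac12)q$. Property (1) follows from \eqref{eq:step}.

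\subsection{Degrees and vanishing}
Let $w=\Phi(y^\gamma)$ be a listed generator, with $|\kappa|=r$. The $n$ smallest entries of $\gamma$ are less than $C$, so $|\gamma|\le(n+1)(q-1)+nC$. Moreover $\deg(y^\gamma)=|\gamma|+\sum_i(d_i-1)\kappa_i$. From \eqref{eq:degPhi} and $d_i\ge2$ we get
\[
q\deg(w)\le nC+q\nu-\sum_{i=1}^n(d_i-1)(q-\kappa_i)<\frac q2+q\nu-(nq-r).
\]
Thus $\deg(w)\le\nu$ always, and $\deg(w)\le\nu-1$ when $r<(n-\frac12)q$.

It remains to show that $w$ vanishes at each $v\in X^{\rm sing}$ when $r\ge(n-\frac12)q$. By the rank condition at $v$, there are linear forms $z_1,\ldots,z_n$ generating the ideal of $v$ such that
\[
\bI\subset\langle z_1,\ldots,z_{n-1},z_n^2\rangle.
\]
Consider a product $z_1^{a_1}\cdots z_{n-1}^{a_{n-1}}z_n^{2a_n}$ with $\sum_ia_i=r$. Either $a_i\ge q$ for some $i<n$, or $2a_n\ge q$. So $\bI^r\subset\langle z_1^q,\ldots,z_n^q\rangle$, and therefore $w\in\Phi(\bI^r)\subset\langle z_1,\ldots,z_n\rangle$. This proves (2) and (3). \qed

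\section{Proof of Lemma \ref{l:upper}}\label{app:inertia}

Let $Y_1,Y_2,\ldots$ be the components of $Y$ over $\R$. The restriction of $R_{2s}$ to $Y$ embeds in the direct sum of its restrictions to the $Y_i$. So $\Lambda$ is a sum of linear forms that satisfy the hypothesis for the $Y_i$. The degree is additive and the number of positive eigenvalues is subadditive. We may therefore assume that $Y$ is irreducible over $\R$.

Let $L:=\R(Y)$ be its function field. Every place of $L/\R$ has residue field $\CC$. Otherwise the smooth projective model would have a real point, hence infinitely many, and then so would $Y$. Degrees of divisors and dimensions are taken over $\R$.

Let $H$ be the pole divisor of a general real linear form $t$. It has degree $[L:\R(t)]=e$, and it dominates the pole divisor of each coordinate $x_j$. Put
\[
W_j:=\{w\in L^\times:\operatorname{div}(w)+jH\ge0\}\cup\{0\}.
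\]
These spaces are finite-dimensional, and $W_j$ contains the image of $R_j$. Extend $\Lambda$ from the image of $R_{2s}$ to a linear form on $W_{2s+1}$. Since $t^{s+1}\in W_{s+1}\setminus W_s$, we have $\dim W_{s+1}>\dim W_s$. So there is a nonzero $\psi\in W_{s+1}$ with $\Lambda(\psi W_s)=0$.

The divisor $E:=\operatorname{div}(\psi)+(s+1)H$ is effective of degree $e(s+1)$. Consider the algebra
\[
\mathcal O_E:=\prod_{P}\mathcal O_P/\mathfrak m_P^{E_P},
\]
where $P$ runs over the support of $E$ and $(\mathcal O_P,\mathfrak m_P)$ is the valuation ring of $P$. Its dimension is $e(s+1)$. At each such $P$ choose a local equation $z_P$ of $H$. Put $z:=(z_P)_P\in\mathcal O_E$, and define
\[
\rho_j:W_j\to\mathcal O_E,\qquad w\mapsto(z_P^jw)_P.
\]
A nonzero $w\in W_{2s+1}$ lies in the kernel of $\rho_{2s+1}$ exactly when $\operatorname{div}(w)+(2s+1)H\ge E$, that is, when $w/\psi\in W_s$. So $\Lambda$ vanishes on this kernel, and $\Lambda=\eta\circ\rho_{2s+1}$ for some linear form $\eta$ on $\mathcal O_E$. Consequently
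\[
\Lambda(w^2)=\eta\big(z\,\rho_s(w)^2\big)\qquad(w\in W_s).
\]

By Lemma \ref{l:artin}, $\mathcal O_E$ contains a square root of $-1$. Multiplication by it carries the quadratic form $a\mapsto\eta(za^2)$ to its negative. This form therefore has equally many positive and negative eigenvalues, so at most $e(s+1)/2$ of each. The same bound holds for its pullback to $R_s$. \qed

\end{document}
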